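\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GSA}{\operatorname{GSA}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian perimeter under three kinds of symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanisvili and Xie showed that, for large $n$, some convex set in $\R^n$ has Gaussian perimeter at least $0.31258\,n^{1/4}$. We ask how far this can be strengthened by prescribing the symmetries of the set. For large $n$, the same bound is achieved by sets invariant under any given finite orthogonal group of order $e^{o(\sqrt n)}$, and by sets invariant under any given primitive group of coordinate permutations other than $A_n$ and $S_n$. These two groups are true exceptions: they force the perimeter to be $O(\log n)$. For conjugation-invariant convex sets of real symmetric or Hermitian $m\times m$ matrices, the maximal Gaussian perimeter has exact order $m^{1/6}$, that is, the order of the twelfth root of the dimension.
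\end{abstract}

\section{Introduction}

Write $\GSA(K)=\int_{\partial K}\varphi_n\,d\sigma$ for the Gaussian perimeter of a closed convex set $K\subseteq\R^n$, where $\varphi_n$ is the standard Gaussian density. Ball \cite{Ball} proved that $\GSA(K)\le 4n^{1/4}$, and Rai\v c \cite{Raic} lowered the constant to $0.59+o(1)$. Nazarov \cite{Nazarov} showed that a random polytope attains the order $n^{1/4}$; see also \cite{NP}. The best lower bound we know in the literature is due to Ivanisvili and Xie \cite[Theorem~1]{IX}. It comes from the constant
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{a,b>0}\ \frac{ab\,e^{-a^4/4}}{\sqrt\pi}\int_\R \exp\bigl(-y^2-be^{a^2y}\bigr)\,dy>0.31258,
\end{equation}
where the inequality is their numerical evaluation at $a=1.2262$, $b=2.387$.

The polytopes in these works have independent facets and no prescribed symmetry. Many convex sets of interest, on the other hand, are invariant under a large group. In connection with Khintchine inequalities, \cite{IX} asks which symmetries can replace independence. We study the analogous question for their perimeter bound. For a closed subgroup $G\subseteq O(n)$, put
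\[
\Gamma(G):=\sup\{\GSA(K):\ K\subseteq\R^n\text{ closed and convex},\ gK=K\text{ for all }g\in G\}.
\]

We prove three results. The first says that the bound $\kappa n^{1/4}$ survives every group of small metric entropy. The second decides exactly which primitive permutation groups it survives. The third finds the order of $\Gamma(G)$ for matrices under conjugation. We do not improve the number $\kappa$; the gain is in the class of sets that attain it.

The subsections below state the results and discuss related work, and Section~\ref{proofs} contains the proofs. Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

\subsection{Groups of small entropy}

Let $M(G)$ be the least cardinality of a subset of $G$ that comes within operator-norm distance $1/n$ of every element of $G$. For a finite group, $M(G)\le|G|$.

\begin{theorem}\label{small}
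\textup{(i)} If $G_n\subseteq O(n)$ are closed subgroups with $\log M(G_n)=o(\sqrt n)$, then
\[
\liminf_{n\to\infty}\frac{\Gamma(G_n)}{n^{1/4}}\ \ge\ \kappa\ >\ 0.31258 .
\]
\textup{(ii)} For every $n\ge2$ and every closed subgroup $G\subseteq O(n)$,
\[
\Gamma(G)\ge c\,\Bigl(\frac{n}{\sqrt n+\log M(G)}\Bigr)^{1/2}.
\]
\end{theorem}

Here and below, $n$ may run through any infinite set of dimensions. The trivial group in (i) gives the theorem of \cite{IX}. Continuous groups are covered as well. For example, the action of $O(m)^k$ on tensors in $(\R^m)^{\otimes k}$ has $n=m^k$ and, by the volumetric bound, $\log M\le km^2\log(3kn)$. So (i) applies for every fixed $k\ge5$.

The construction is a version of Nazarov's in which whole orbits of half-spaces are drawn from a Poisson process. The Poisson device is de Haan's representation of max-stable processes \cite{deHaan}.

\subsection{Primitive permutation groups}

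A subgroup of $S_n$ acts on $\R^n$ by permuting the coordinates. It is \emph{primitive} if it is transitive and preserves no nontrivial partition of them. Bourgain and Kalai \cite{BK} studied how such a group forces the total influence of a Boolean function to be large. Our question goes in the opposite direction, and its answer is a dichotomy.

\begin{theorem}\label{primitive}
\textup{(i)} If $G_n\subseteq S_n$ are primitive groups different from $A_n$ and $S_n$, then
\[
\liminf_{n\to\infty}\frac{\Gamma(G_n)}{n^{1/4}}\ \ge\ \kappa\ >\ 0.31258 .
\]
\textup{(ii)} For all $n\ge2$, one has $\Gamma(S_n)\le\Gamma(A_n)\le C\log n$.
\end{theorem}

Part (i) uses Mar\'oti's theorem \cite{Maroti}, which depends on the classification of finite simple groups. It reduces the problem to Theorem~\ref{small} and two families of larger groups, which need a different random set. The main one is $S_m$ acting on the $n=\binom m2$ edges of the complete graph. Its invariant convex sets are those described by convex graph invariants \cite{CPW}.

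In part (ii) only the contrast with $n^{1/4}$ matters to us, and we do not optimize the power of the logarithm. Cubes show that $\Gamma(S_n)\ge c\sqrt{\log n}$; see \cite{Ball}. Perimeter bounds under symmetry assumptions on the measure, rather than on the set, appear in \cite{BGHT}.

\subsection{Spectral convex sets}

Consider the real symmetric, or the Hermitian, $m\times m$ matrices with inner product $\operatorname{tr}(AB)$. The standard Gaussian measure on this space is the Gaussian orthogonal, or unitary, ensemble. A set is invariant under conjugation exactly when membership depends only on the eigenvalues. Since the dimension is of order $m^2$, Ball's theorem bounds its perimeter by $Cm^{1/2}$ when it is convex. The truth is much smaller.

\begin{theorem}\label{spectral}
Let $G$ be the group of orthogonal conjugations of real symmetric $m\times m$ matrices, or of unitary conjugations of Hermitian $m\times m$ matrices. Then, for all $m\ge1$,
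\[
c\,m^{1/6}\le\Gamma(G)\le C\,m^{1/6}.
\]
\end{theorem}

The lower bound is a direct consequence of the Tracy--Widom theorem, and the new part is the upper bound.

\begin{remark}
Let $f$ be any convex, conjugation-invariant function with $|\nabla f|\ge1$ almost everywhere. By Theorem~\ref{spectral} and \eqref{eq:coarea} below, its value at a standard Gaussian matrix has a density bounded by $Cm^{1/6}$, and hence variance at least $cm^{-1/3}$. So no such statistic fluctuates on a smaller scale than the largest eigenvalue. If only conjugations by permutation matrices are imposed, then Lemma~\ref{graphs}, applied to the off-diagonal entries of a symmetric matrix, restores the order $m^{1/2}$.
\end{remark}

\section{Proofs}\label{proofs}

Let $X$ be a standard Gaussian vector. If $F:\R^n\to\R$ is convex and $G$-invariant, then $\{F=t\}$ is the boundary of an invariant convex set for each $t\ne\inf F$. The coarea formula therefore gives, for every interval $I$,
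\begin{equation}\label{eq:coarea}
\E\bigl[|\nabla F(X)|\,\mathbf 1_{\{F(X)\in I\}}\bigr]\le |I|\,\Gamma(G).
\end{equation}

\subsection{Proof of Theorem~\ref{small}}

Given $G$ and a probability measure $\pi$ on the sphere of radius $\rho$ in $\R^n$, define
\[
h_w(x):=\max_{g\in G}\ip{gw}{x},\qquad Z(x):=\int e^{h_w(x)}\,d\pi(w).
\]

\begin{lemma}[Invariant random sets]\label{poisson}
Let $p(u)=\exp(-u-e^{-u})$. For every $t\in\R$,
\[
\Gamma(G)\ge\rho\,\E\,p\bigl(t-\log Z(X)\bigr).
\]
\end{lemma}

\begin{proof}
Let $T_1<T_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$. Independently, let $w_1,w_2,\dots$ be i.i.d.\ with law $\pi$, and set
\[
F(x):=\max_{i\ge1}\bigl(h_{w_i}(x)-\log T_i\bigr).
\]
On each bounded set only finitely many indices matter, because $|h_w(x)|\le\rho|x|$ and $T_i\to\infty$. The function $F$ is convex and $G$-invariant. At every point it has a subgradient of the form $gw_i$, so $|\nabla F|=\rho$ almost everywhere.

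For fixed $x$, the number of indices with $T_i<e^{h_{w_i}(x)-t}$ is Poisson with mean $e^{-t}Z(x)$. Thus $\Prob(F(x)\le t)=\exp(-e^{-t}Z(x))$, and $F(x)-\log Z(x)$ has density $p$. Averaging \eqref{eq:coarea} over $F$ gives
\[
\rho\int_I\E\,p\bigl(t-\log Z(X)\bigr)\,dt\le|I|\,\Gamma(G).
\]
The integrand is continuous in $t$, so we may shrink $I$ to a point.
\end{proof}

Let $\xi$ be uniform on $S^{n-1}$, and put $\psi(t):=\log\E e^{t\xi_1}$ and $\Lambda(x):=\psi(\rho|x|)$. Thus $\Lambda=\log Z$ when $G$ is trivial and $\pi$ is uniform.

\begin{lemma}[Spherical average]\label{sphere}
We have $\nabla^2\Lambda\preceq(\rho^2/n)\,\mathrm{Id}$ and $|\nabla\Lambda(x)|\le\rho^2|x|/n$. If $\rho=an^{1/4}$ with $a>0$ fixed, then $\psi(\rho^2)\to a^4/2$ and
\[
\Lambda(X)-\frac{\rho^2}2\ \Longrightarrow\ a^2W-\frac{a^4}4,\qquad W\sim N(0,\tfrac12).
\]
\end{lemma}

\begin{proof}
Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{n/2-1}$. Then $j_1>n/2-1$ and $\E e^{t\xi_1}=\prod_k(1+t^2/j_k^2)$; see \cite[\S15.3, \S15.41]{Watson}. Comparing Taylor coefficients with $\E\xi_1^2=1/n$ and $\E\xi_1^4=3/(n(n+2))$ gives
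\[
\sum_k j_k^{-2}=\frac1{2n},\qquad \sum_kj_k^{-4}=\frac1{2n^2(n+2)}.
\]
Termwise differentiation shows that $0\le\psi'(t)/t\le1/n$ and $\psi''(t)\le1/n$. This proves the first two claims. For large $n$ we have $\sum_kj_k^{-6}\le Cn^{-5}$, and so
\[
\psi(t)=\frac{t^2}{2n}-\frac{t^4}{4n^2(n+2)}+O\Bigl(\frac{t^6}{n^5}\Bigr).
\]
Substitute $t=\rho^2$ and $t=\rho|X|$, and use $(|X|^2-n)/(2\sqrt n)\Rightarrow W$.
\end{proof}

\begin{lemma}[A criterion for the constant $\kappa$]\label{criterion}
Suppose that for each $a>0$ there are probability measures $\pi_n$ on the spheres of radius $\rho=an^{1/4}$, and numbers $c_n$, such that the functions $Z$ built from $G_n$ and $\pi_n$ satisfy
\[
\log Z(X)-\Lambda(X)-c_n\to0\quad\text{in probability}.
\]
Then $\liminf\Gamma(G_n)/n^{1/4}\ge\kappa$.
\end{lemma}

\begin{proof}
Since $p$ is bounded and continuous, Lemmas~\ref{poisson} and~\ref{sphere} show that the lower limit is at least $a\,\E\,p(t-a^2W)$ for every fixed $t$. Take $t=a^4/2-\log b$. In the integral against the density $\pi^{-1/2}e^{-z^2}$ of $W$, substitute $z=y+a^2/2$. The result is the expression in \eqref{eq:kappa}.
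\end{proof}

\begin{proof}[Proof of Theorem~\ref{small}]
Let $\pi$ be uniform, and let $\mathcal N\subseteq G$ be a $1/n$-net of cardinality $M=M(G)$. Define
\[
\Phi(x):=\log\int\max_{g\in\mathcal N}e^{\ip{gw}{x}}\,d\pi(w).
\]
This function is convex and Lipschitz. By the net property and the rotation invariance of $\pi$,
\begin{equation}\label{eq:sandwich}
0\le\log Z(x)-\Phi(x)\le\frac{\rho|x|}{n},\qquad \Lambda\le\Phi\le\Lambda+\log M .
\end{equation}
At a point $x$ where $\Phi$ is differentiable, convexity and Lemma~\ref{sphere} give, for all $y$,
\[
\ip{\nabla\Phi(x)}{y}\le\log M+\Lambda(x+y)-\Lambda(x)\le\log M+\ip{\nabla\Lambda(x)}{y}+\frac{\rho^2}{2n}|y|^2 .
\]
Optimizing over $y$ yields $|\nabla\Phi-\nabla\Lambda|^2\le2\rho^2n^{-1}\log M$. By the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:var}
\Var\bigl(\Phi(X)-\Lambda(X)\bigr)\le\frac{2\rho^2\log M}{n}.
\end{equation}

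For (i), take $\rho=an^{1/4}$. Then $\rho|X|/n\to0$ in probability and the right side of \eqref{eq:var} tends to zero, so Lemma~\ref{criterion} applies.

For (ii), take $\rho^2=n/(\sqrt n+\log M)$. By \eqref{eq:sandwich}, \eqref{eq:var} and the Poincar\'e inequality for $\Lambda$, the standard deviations of $\log Z-\Phi$, $\Phi-\Lambda$ and $\Lambda$ at $X$ are at most $1$, $\sqrt2$ and $1$. Hence $\log Z(X)$ lies within $8$ of its mean with probability at least $3/4$. Lemma~\ref{poisson}, with $t$ equal to this mean, gives $\Gamma(G)\ge c\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{primitive}(i)}

The groups in the next lemma have $\log|G|\asymp\sqrt n\log n$, which is too large for Theorem~\ref{small}(i). We therefore support each normal vector on a random subgraph. The subgraph is small enough for the orbit of the vector to be well separated, and large enough for two independent vectors to overlap as they do on the sphere. The separation estimate is a union bound of the kind used in Gaussian graph matching \cite{WXY}.

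\begin{lemma}[Graph symmetry]\label{graphs}
Let $H$ be $K_m$ or $K_{m,m}$, and let $G=\operatorname{Aut}(H)$ permute the $n$ edges of $H$. Then $\liminf_{m\to\infty}\Gamma(G)/n^{1/4}\ge\kappa$.
\end{lemma}

\begin{proof}
Fix $a>0$, and let $\rho=an^{1/4}$ and $k=\lceil m^{3/4}\rceil$. For $K_m$, let $S$ be a uniformly random set of $k$ vertices. For $K_{m,m}$, choose $k$ vertices in this way from each side, independently. Let $E_S$ be the set of edges inside $S$. Its size $s$ is $\binom k2$ or $k^2$, respectively.

Let $w$ vanish off $E_S$ and have independent symmetric entries $\pm\rho/\sqrt s$ on $E_S$. Its law $\pi$ is $G$-invariant and lives on the sphere of radius $\rho$. Set
\[
L(x):=\int e^{\ip wx-\rho^2/2}\,d\pi(w),\qquad L_*(x):=e^{\Lambda(x)-\rho^2/2}.
\]
We compare $L$ with $L_*$, and then $Z$ with $L$.

\smallskip
\emph{Step 1: $\E(L(X)-L_*(X))^2\to0$.}
Averaging over spheres shows that $L_*(X)$ is the conditional expectation of $L(X)$ given $|X|$. Moreover, $\E L_*(X)^2=e^{\psi(\rho^2)}\to e^{a^4/2}$. It is thus enough to prove that $\limsup\E L(X)^2\le e^{a^4/2}$.

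If $(S',w')$ is an independent copy of $(S,w)$, then
\[
\E L(X)^2=\E e^{\ip w{w'}}\le\E\exp\Bigl(\frac{\rho^4}{2s^2}\,|E_S\cap E_{S'}|\Bigr).
\]
For $K_m$ let $J=|S\cap S'|$, and for $K_{m,m}$ let $J$ be the larger of the two intersection sizes on the two sides. Then $|E_S\cap E_{S'}|$ is at most $J^2/2$ or $J^2$, respectively. Put $\lambda=k^2/m\ge m^{1/2}$ and $Y=J/\lambda\le m^{1/4}$. In both cases the exponent is at most $A_mY^2$, where $A_m\to a^4/2$.

Fix $\delta>0$. The Chernoff bound for hypergeometric variables \cite{Hoeffding} gives $\Prob(Y\ge y)\le2e^{-c_\delta\lambda y}$ for $y\ge1+\delta$. For large $m$ we have $A_my^2\le c_\delta\lambda y/2$ whenever $0\le y\le m^{1/4}$. Since $Y$ takes at most $k$ nonzero values,
\[
\E e^{A_mY^2}\le e^{A_m(1+\delta)^2}+2k\,e^{-c_\delta\lambda/2}.
\]
Let $m\to\infty$ and then $\delta\to0$.

\smallskip
\emph{Step 2: separation of orbits.}
The vector $gw$ depends on $g$ only through the restriction $\phi=g|_S$, so we denote it by $\phi w$. We claim that
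\begin{equation}\label{eq:sep}
\Delta_m:=\E\sum_{\phi\ne\mathrm{id}}e^{-|w-\phi w|^2/8}\longrightarrow0,
\end{equation}
where the sum runs over the distinct restrictions.

Fix $S$, and suppose that $g$ moves exactly $j\ge1$ of its vertices. If $v\in S$ is moved, then $g$ fixes at most one edge at $v$, namely $\{v,g(v)\}$. Therefore $g$ moves at least $j(k-2)/2$ edges $e\in E_S$. Each of the corresponding pairs $\{e,g(e)\}$ meets at most two others, so at least $j(k-2)/6$ of them can be chosen pairwise disjoint.

For the chosen pairs, the differences $w_e-w_{g(e)}$ are independent, and they are distinct coordinates of $gw-w$. Each has absolute value at least $\rho/\sqrt s$ with probability at least $1/2$. Since $\rho^2/s\to0$ and $k\rho^2/s$ has order $m^{1/4}$, for large $m$ we get
\[
\E\bigl[e^{-|w-gw|^2/8}\bigm|S\bigr]\le\Bigl(\frac{1+e^{-\rho^2/(8s)}}2\Bigr)^{j(k-2)/6}\le e^{-c_a jm^{1/4}},
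\]
with $c_a>0$ depending only on $a$. At most $(2m)^{2j}$ restrictions move exactly $j$ vertices. Summing over $j$ proves \eqref{eq:sep}.

\smallskip
\emph{Step 3: conclusion.}
Let $R$ be the number of restrictions $\phi$, which is the same for all $S$. For positive numbers $z_\phi$,
\[
0\le\sum_\phi z_\phi-\max_\phi z_\phi\le\sum_{\phi\ne\phi'}\sqrt{z_\phi z_{\phi'}} .
\]
Apply this with $z_\phi=e^{\ip{\phi w}{x}-\rho^2/2}$. By invariance of $\pi$, averaging over $(S,w)$ turns the sum into $RL(x)$ and the maximum into $e^{-\rho^2/2}Z(x)$. The Gaussian average of $\sqrt{z_\phi z_{\phi'}}$ over $x$ equals $e^{-|\phi w-\phi'w|^2/8}$. As $G$ acts transitively on the restrictions, we obtain
\[
\E\bigl|L(X)-R^{-1}e^{-\rho^2/2}Z(X)\bigr|\le\Delta_m\to0 .
\]
By Lemma~\ref{sphere}, $\log L_*(X)$ is bounded in probability. Together with Step~1, this gives $\log Z(X)-\Lambda(X)-\log R\to0$ in probability. Now apply Lemma~\ref{criterion}.
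\end{proof}

\begin{proof}[Proof of Theorem~\ref{primitive}(i)]
By \cite[Theorem~1.1]{Maroti}, a primitive group $G$ of degree $n$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $(A_m)^r\subseteq G\subseteq S_m\wr S_r$, acting on $r$-tuples of $k$-subsets of $\{1,\dots,m\}$, so that $n=\binom mk^r$, where we may assume $1\le k\le m/2$;
\item[(b)] $G$ is one of four Mathieu groups, and $n\le24$;
\item[(c)] $|G|<n^{1+\log_2n}$.
\end{enumerate}
In case (a) with $kr\ge3$, we have $m\le3n^{1/3}$ and $r\le\log_2n$, so $\log|G|=O(n^{1/3}\log^2n)$. Theorem~\ref{small}(i) covers this case and case (c). If $kr=2$, then $G$ is contained in one of the groups of Lemma~\ref{graphs}, and passing to a subgroup cannot decrease $\Gamma$. If $kr=1$, then $G$ is $A_n$ or $S_n$. Splitting the sequence $G_n$ according to these cases finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{primitive}(ii)}

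We set up an estimate that also serves for Theorem~\ref{spectral}. For $\beta\in\{0,1,2\}$, let $\mu_\beta$ be the probability measure on the chamber $\mathcal C=\{x\in\R^m:x_1>\dots>x_m\}$ with density proportional to
\[
e^{-|x|^2/2}\prod_{i<j}(x_i-x_j)^\beta .
\]
For $\beta=0$ this is the law of the ordered coordinates of a standard Gaussian vector. For $\beta=1,2$ it is the law of the ordered eigenvalues in the two cases of Theorem~\ref{spectral}. From now on $\E$ refers to $\mu_\beta$. We use the standard inequality
\begin{equation}\label{eq:mink}
\GSA(K)\le\liminf_{\varepsilon\to0}\varepsilon^{-1}\,\Prob\bigl(0<\dist(X,K)<\varepsilon\bigr)
\end{equation}
for nonempty closed convex $K$.

\subsubsection{Coordinates on the chamber}

Fix an absolute constant $d_0\ge16$ that is a power of two. Any choice works in this subsection, and a large one is made in the next. We may assume $m\ge4d_0$, since Ball's theorem covers bounded dimensions. Define $J$ by $2^{J+2}\le m<2^{J+3}$. Partition $\{1,\dots,m-1\}$ into the following intervals $I_1,\dots,I_B$:
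\begin{itemize}
\item the interval $[1,d_0)$ and the intervals $[2^i,2^{i+1})$ with $d_0\le2^i<2^J$;
\item their mirror images under $k\mapsto m-k$;
\item the middle interval $[2^J,m-2^J]$.
\end{itemize}
Put $d_b=|I_b|$ and $k^*=\min(k,m-k)$. Then $B\le C\log m$ and $d_b\ge15$. For $k,l\in I_b$,
\begin{equation}\label{eq:blocks}
cd_b\le k^*\le2d_b,\qquad k\asymp l,\qquad m-k\asymp m-l .
\end{equation}

Let $s_k=x_k-x_{k+1}$ and $\omega_k=e_1+\dots+e_k-\frac km\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. For $1\le b\le B$ and $k\in I_b$, set
\[
D_b=\sum_{l\in I_b}s_l,\qquad\theta_k=\frac{s_k}{D_b},\qquad r_b=\sqrt{d_b}\,D_b,\qquad v_b=\frac1{\sqrt{d_b}}\sum_{l\in I_b}\theta_l\omega_l .
\]
Also let $v_0=\mathbf 1/\sqrt m$ and $r_0=\ip x{v_0}$. Then $x=\sum_{b=0}^Br_bv_b$, and the vectors $v_b$ depend only on $\theta$. By \eqref{eq:blocks}, $|v_b|^2\le2$ and $\|v_b\|_1\le4\sqrt{d_b}$ for $b\ge1$.

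The coordinates $(r,\theta)$ range over the product of $\R\times(0,\infty)^B$ with $B$ open simplices. In these coordinates $\mu_\beta$ has density $e^{-U}$, where
\[
U=\frac{|x|^2}2-\sum_{b=1}^B(d_b-1)\log r_b-\beta\sum_{i<j}\log(x_i-x_j)+\mathrm{const}.
\]
Writing $\partial_b=\partial/\partial r_b$, we have $\partial_0^2U=1$ and, for $b\ge1$,
\begin{equation}\label{eq:Ubb}
\partial_b^2U=|v_b|^2+\frac{d_b-1}{r_b^2}+\beta\sum_{i<j}\Bigl(\frac{v_{b,i}-v_{b,j}}{x_i-x_j}\Bigr)^2 .
\end{equation}

The next lemma is where symmetry enters. It says that these $O(\log m)$ directions detect every normal vector of an invariant convex set.

\begin{lemma}[Few directions suffice]\label{normal}
Let $x\in\mathcal C$, and let $\nu$ be a unit vector with $\ip{g\nu}x\le\ip\nu x$ for all $g\in A_m$. Then $\sum_{b=0}^B\ip\nu{v_b}^2\asymp1$.
\end{lemma}

\begin{proof}
Let $\nu^*$ be the decreasing rearrangement of $\nu$, and put $q_k=\ip{\nu^*}{\omega_k}$, with $q_0=q_m=0$. The sequence $q$ is concave and nonnegative, and $\ip\nu{\omega_k}\le q_k$.

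The orbit $A_m\nu$ contains either $\nu^*$ or every vector obtained from $\nu^*$ by an adjacent transposition. In both cases, for every $1\le l<m$,
\[
\sum_ks_k\bigl(q_k-\ip\nu{\omega_k}\bigr)=\ip{\nu^*-\nu}x\le s_l(\nu_l^*-\nu_{l+1}^*)\le2s_lq_l .
\]
The terms on the left are nonnegative. Keep those with $k\in I_b$, and average the right side over $l\in I_b$. As $d_b\ge15$, this gives
\[
\tfrac{13}{15}\ip{\nu^*}{v_b}\le\ip\nu{v_b}\le\ip{\nu^*}{v_b}.
\]

By concavity, $q_l\ge\min\bigl(\frac lk,\frac{m-l}{m-k}\bigr)q_k$. Hence \eqref{eq:blocks} implies that $q_k\asymp q_l$ within each $I_b$, and therefore
\[
\sum_{b=1}^B\ip\nu{v_b}^2\asymp\sum_{k=1}^{m-1}\Bigl(\frac{q_k}{k^*}\Bigr)^2\asymp\sum_{k=1}^m(q_k-q_{k-1})^2=1-\ip\nu{v_0}^2 .
\]
In the second comparison, the upper bound is Hardy's inequality applied from both ends. The lower bound follows from $|q_k-q_{k-1}|\le q_k/k^*$ for $k<m$, which holds by concavity, and from $|q_m-q_{m-1}|=q_{m-1}$.
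\end{proof}

\subsubsection{The boundary layer}

We now integrate by parts in the variables $r_b$ only. The balance between a normal estimate and a dilation estimate goes back to the upper bounds of \cite{Ball,Nazarov}. For a related use of the Laplacian of a convex function with unit gradient, see \cite{Intrinsic}.

\begin{lemma}[Boundary layer]\label{layer}
Let $K\subseteq\R^m$ be nonempty, closed, convex and $A_m$-invariant, and let $F=\dist(\cdot,K)$. Then
\[
\limsup_{\varepsilon\to0}\frac{\mu_\beta(0<F<\varepsilon)}\varepsilon\le C\sqrt{\mathcal I_\beta},\qquad\text{where}\quad\mathcal I_\beta:=\sum_{b=0}^B\E\,\partial_b^2U .
\]
\end{lemma}

\begin{proof}
Assume $\mathcal I_\beta<\infty$. Off $K$, the gradient $\nu=\nabla F(x)$ exists and is a unit vector. For $g\in A_m$, convexity gives $0=F(g^{-1}x)-F(x)\ge\ip{g\nu-\nu}x$. So Lemma~\ref{normal} yields
\begin{equation}\label{eq:grad}
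\sum_{b=0}^B(\partial_bF)^2\asymp1\quad\text{on }\mathcal C\setminus K.
\end{equation}

Let $\eta$ be the tent function supported on $[0,\varepsilon+T]$ with peak $\eta(\varepsilon)=1$, and set $\eta'=0$ at its corners. Its primitive $\Theta(t)=\int_0^t\eta$ takes values in $[0,(T+\varepsilon)/2]$.

Fix all coordinates except $r_b$. Along this line $F$ is convex and Lipschitz. Since $\eta\ge0$, we have $\partial_b^2\Theta(F)\ge\eta'(F)(\partial_bF)^2$ as measures. On the same line, $e^{-U}$ is a polynomial times a Gaussian, and for $b\ge1$ it vanishes at $r_b=0$ to order at least $14$. We may therefore integrate by parts twice with no boundary terms. In particular, $\E(\partial_bU)^2=\E\,\partial_b^2U$. Using $\partial_b^2U\ge0$, we get
\[
\E\bigl[\eta'(F)(\partial_bF)^2\bigr]\le\E\bigl[\Theta(F)\bigl((\partial_bU)^2-\partial_b^2U\bigr)\bigr]\le\frac{T+\varepsilon}2\,\E\,\partial_b^2U .
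\]
Sum over $b$ and use \eqref{eq:grad}:
\[
\frac c\varepsilon\,\mu_\beta(0<F<\varepsilon)-\frac CT\le\frac{T+\varepsilon}2\,\mathcal I_\beta .
\]
Choose $T=\mathcal I_\beta^{-1/2}$ and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{primitive}(ii)]
Take $m=n$ and $\beta=0$. For $b\ge1$, integrating $\partial_b(r_b^{-1}e^{-U})$ gives
\[
(d_b-2)\,\E r_b^{-2}=\E\bigl[r_b^{-1}\ip x{v_b}\bigr]\le4\sqrt{d_b}\,\bigl(\E r_b^{-2}\bigr)^{1/2}\bigl(\E\|x\|_\infty^2\bigr)^{1/2}.
\]
Here $\E r_b^{-2}$ is finite because $d_b\ge3$. Since $\E\|x\|_\infty^2\le C\log n$, formula \eqref{eq:Ubb} gives $\E\,\partial_b^2U\le C\log n$. Hence $\mathcal I_0\le C\log^2n$.

If $K$ is $A_n$-invariant, then so is $gK$ for every $g\in S_n$. Lemma~\ref{layer} thus applies on each of the $n!$ chambers, and \eqref{eq:mink} gives $\GSA(K)\le C\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{spectral}}

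To estimate \eqref{eq:Ubb} for $\beta=1,2$, we need negative moments of eigenvalue gaps with no loss near the edge. Log-concavity reduces this to a bound on the expected gap. For another use of log-concavity in the study of such gaps, see \cite{Johnston}.

\begin{lemma}[Eigenvalue gaps]\label{gap}
There is an absolute constant $l_0\ge4$ such that, for $\beta\in\{1,2\}$, $l_0\le l\le m$ and $1\le k\le l/2$,
\[
\E(x_k-x_l)^{-2}\le C\,m^{1/3}\,l^{-4/3}.
\]
\end{lemma}

\begin{proof}
Put $D=x_k-x_l$ and $P=\beta(l-k)\ge2$. For $k<j<l$, the ratio $(x_k-x_j)(x_j-x_l)/D$ is concave on $\mathcal C$, because $yz/(y+z)$ is concave for $y,z>0$. Group the factors of $\prod_{i<j}(x_i-x_j)^\beta$ accordingly. This shows that the density of $\mu_\beta$ is $D^P$ times an integrable log-concave function. By Pr\'ekopa's theorem, $D$ has density $t^Pf(t)$ on $(0,\infty)$ with $f$ log-concave.

For such $f$, the sequence $\frac1{j!}\int_0^\infty t^jf(t)\,dt$, $j\ge0$, is log-concave \cite{Borell}. Its values at $P-2$, $P$ and $P+1$ give
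\[
\E D^{-2}\cdot(\E D)^2\le\frac{(P+1)^2}{P(P-1)}\le\frac92 .
\]
It remains to prove that $\E D\ge c\,l^{2/3}m^{-1/6}$.

Let $N(t)=\#\{i:x_i>t\}$, and let $u(t)$ be $m$ times the mass of $(t,\infty)$ under the semicircle law on $[-\sqrt{2\beta m},\sqrt{2\beta m}]$. We claim that, for all $t$,
\begin{equation}\label{eq:count}
|\E N(t)-u(t)|\le C,\qquad\Var N(t)\le C\bigl(1+u(t)\bigr).
\end{equation}
For $\beta=2$, the first inequality is the theorem of G\"otze and Tikhomirov \cite{GT}. The second then follows from $\Var N(t)\le\E N(t)$, which holds because the eigenvalues form a determinantal process with a Hermitian kernel.

For $\beta=1$, we use a theorem of Forrester and Rains \cite{FR}. Superpose independent samples of $\mu_1$ of sizes $m$ and $m+1$, and keep the even-numbered points. After multiplication by $\sqrt2$, these points have law $\mu_2$. Thus, if $N'(t)$ is the count for the larger sample, then $\lfloor(N(t)+N'(t))/2\rfloor$ is distributed as the count for $\beta=2$ at $\sqrt2\,t$. Independence gives $\Var N\le\Var(N+N')$, and Cauchy interlacing gives $0\le\E N'-\E N\le1$. So \eqref{eq:count} carries over to $\beta=1$.

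Let $I$ be the interval on which $0.6\,l\le u(t)\le0.9\,l$. If $l_0$ is large enough, then \eqref{eq:count} and Chebyshev's inequality give $\Prob(k\le N(t)<l)\ge1/2$ for $t\in I$. The square-root shape of the semicircle density gives $|u'|\le Cm^{1/6}u^{1/3}$, so $|I|\ge c\,l^{2/3}m^{-1/6}$. Finally,
\[
\E D=\int_\R\Prob\bigl(k\le N(t)<l\bigr)\,dt\ge\frac{|I|}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spectral}]
Choose $d_0\ge l_0$. We first show that, for $\beta=1,2$ and $b\ge1$,
\begin{equation}\label{eq:edge}
\E\,\partial_b^2U\le C\,(m/d_b)^{1/3}.
\end{equation}
The map $x\mapsto(-x_m,\dots,-x_1)$ preserves $\mu_\beta$ and exchanges mirror intervals. We may thus assume that $I_b=[k,l)$ with $k\le l/2$ and $d_0\le l\le m$. Then $D_b=x_k-x_l$ and $l/2\le d_b\le l$.

For $i<j$,
\[
v_{b,i}-v_{b,j}=\frac1{\sqrt{d_b}\,D_b}\sum_{h\in I_b,\ i\le h<j}s_h .
\]
The last sum vanishes when $i\ge l$, and it never exceeds $\min(D_b,x_i-x_j)$. In \eqref{eq:Ubb}, use the bound $x_i-x_j$ for the at most $2l^2$ remaining pairs with $j<2l$. For the pairs with $i<l$ and $j\ge2l$, use the bound $D_b$ and the inequality $x_i-x_j\ge x_l-x_j$. This gives
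\[
\partial_b^2U\le2+Cl\,(x_k-x_l)^{-2}+C\sum_{2l\le j\le m}(x_l-x_j)^{-2}.
\]
By Lemma~\ref{gap}, the expectation is at most
\[
2+Cm^{1/3}l^{-1/3}+Cm^{1/3}\sum_{j\ge2l}j^{-4/3},
\]
which proves \eqref{eq:edge}. Each dyadic range contains a bounded number of the lengths $d_b$. Summing over $b$, we find $\mathcal I_\beta\le Cm^{1/3}$.

Now let $K$ be a nonempty, closed, convex, conjugation-invariant set of matrices. The set $K_0=\{x\in\R^m:\operatorname{diag}(x)\in K\}$ is nonempty, closed, convex and $S_m$-invariant. The nearest point of $K$ to a diagonal matrix is unique. It therefore commutes with all diagonal sign matrices, and so it is diagonal. It follows that $\dist(A,K)=\dist(x,K_0)$ whenever $A$ has eigenvalues $x$. Lemma~\ref{layer} and \eqref{eq:mink} now give $\GSA(K)\le Cm^{1/6}$.

For the lower bound, the largest eigenvalue $\lambda_{\max}$ is convex and invariant. Almost everywhere its gradient is a rank-one projection, which has norm one. By \cite{TW94,TW96}, $m^{1/6}(\lambda_{\max}-\sqrt{2\beta m})$ converges in distribution. Hence, for large $m$, some interval of length $Cm^{-1/6}$ contains $\lambda_{\max}$ with probability at least $1/2$. By \eqref{eq:coarea}, $\Gamma(G)\ge cm^{1/6}$. For bounded $m$, the half-space $\{\operatorname{tr}A\le0\}$ suffices.
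\end{proof}

\begin{remark}
Lemma~\ref{graphs} shows that the entropy condition in Theorem~\ref{small}(i) is not necessary for an individual family of groups. We do not know whether $o(\sqrt n)$ is the best condition that works for all groups. Imprimitive permutation groups of large order, and tensors of order three and four, are natural cases to examine next.
\end{remark}

\end{document}
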